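# A multilevel primal-dual active set algorithm with a polylogarithmic iteration bound for a class of bilaterally constrained boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a multilevel update of the Lagrange multiplier to the primal-dual active set algorithm for Neumann boundary control with two-sided control bounds, in two and three space dimensions. The adjoint equation is assumed to be $H^2$-regular, and the control boundary to be smooth up to right-angled edges (in the plane, convex corners). For every control cost $\alpha>0$ and every starting point, each iteration reduces the dual objective error by the factor $1-1/(CL^2)$, where $L$ grows like $\log(1/\alpha)$. The constant $C$ is independent of the desired state and of the bounds. No strict complementarity or regularity of the active sets is needed. Convergence is eventually superlinear. For linear finite elements on quasi-uniform meshes with lumped controls, the rate is mesh independent and the algorithm terminates finitely. The main tool is a multilevel splitting of boundary traces that preserves signs at every point.

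## 1. Introduction

We study the problem

$$\text{minimize}\quad J(y,u)=\frac12\int_\Omega (y-z_d)^2\,dx+\frac\alpha2\int_{\Gamma_1}(u-u_d)^2\,ds \tag{1.1a}$$

$$\text{subject to}\quad -\Delta y+cy=g\ \text{ in }\Omega,\qquad \partial_n y=u\ \text{ on }\Gamma_1,\qquad y=0\ \text{ on }\Gamma_2, \tag{1.1b}$$

$$u\in U_{\rm ad}=\{u\in L^2(\Gamma_1): a\le u\le b\}. \tag{1.1c}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, $\Gamma_2\subset\partial\Omega$ is closed, and $\Gamma_1=\partial\Omega\setminus\Gamma_2$. We take $0\le c\in L^\infty(\Omega)$, with $c\not\equiv0$ if $\Gamma_2$ has measure zero. The *data* are $\alpha>0$, $z_d,g\in L^2(\Omega)$ and $u_d,a,b\in L^2(\Gamma_1)$ with $a\le b$. Let $S$ denote the linear part of the map $u\mapsto y$.

Hintermüller [11] extended the primal-dual active set strategy of [1] to (1.1). He proved global convergence of the resulting Algorithm AS under conditions that imply $\alpha>2\|S\|^2$. His experiments suggest much more: iteration counts stay low for smaller $\alpha$, on fine meshes, and at degenerate solutions. Small $\alpha$ is the case of practical interest, and we ask whether an active set method can be guaranteed to behave well there.

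The active set strategy is a semismooth Newton method [12]. Its local convergence is superlinear and, under a complementarity assumption, mesh independent [13]. The global results in [14, 15] again need $\alpha$ to be large relative to $\|S\|^2$. A line search on the dual objective gives convergence for all $\alpha$ [14, 23], as does the proximal method of [10]. However, the worst-case iteration bounds that we know for these and related methods are algebraic. They are of order $\alpha^{-1/2}$ for accelerated gradient projection [16] and for ADMM [7]. For interior point methods they grow like the square root of the number of unknowns [24]. Multigrid methods that are robust in $\alpha$ exist for problems without bounds [4]. With bounds, multigrid has been analyzed as a solver for the individual Newton systems [6].

Our Algorithm MAS precedes each step of Algorithm AS by a multilevel correction of the multiplier. This correction consists of independent scalar equations and one solve of the optimality system without bounds. Under the geometric assumptions (A1) and (A2) of §2, we prove for every starting control $u^0\in U_{\rm ad}$ that

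$$\|y^n-y^*\|^2+\alpha\|u^n_{\rm ad}-u^*\|^2\le\Big(1-\frac1{C_0L^2}\Big)^n\|S\|^2\|b-a\|^2,\qquad L=1+\Big\lfloor\tfrac13\log_2^+\tfrac1\alpha\Big\rfloor. \tag{1.2}$$

Here $u^n_{\rm ad}$ is a feasible control obtained from the iterate by projection, and $C_0$ is independent of the data. Thus $O(\log^2(1/\alpha))$ iterations per digit replace $O(\alpha^{-1/2})$. The result covers control surfaces in three dimensions, on which the active sets may be arbitrary measurable sets.

The method is a subspace correction scheme for the dual problem, with the additive structure of [3]. Interpolation that respects pointwise constraints was used by Tai [22] to analyze such schemes for second-order obstacle problems. Park used it to obtain rates independent of a convex nonlinearity [19] and a two-level method for fourth-order variational inequalities [18]. Our Lemma 4.1 follows this line of argument. Combining a globally convergent relaxation with a Newton correction is familiar from [8].

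The new ingredient is Lemma 4.3. Traces of adjoint states have Sobolev order $3/2$. At this order, interpolation by local minima is not accurate enough, and even $v\mapsto v^+$ ceases to be bounded [2, 17]. We construct a sign-preserving splitting nevertheless, with a stability constant of order $L^2$. The estimate near the zero set is a discrete relative of Savaré's endpoint results for positive parts [20].

Section 2 contains the assumptions and tools, and §3 states the algorithm. Section 4 proves convergence in function space, and §5 treats the discretized problem.

## 2. Preliminaries

Put $A=-\Delta+c$ and
$$W=\{p\in H^2(\Omega):\ \partial_np=0\text{ on }\Gamma_1,\ p=0\text{ on }\Gamma_2\}.$$
Let $\tau$ be the trace on $\Gamma_1$. We assume the following throughout.

**(A1)** $A:W\to L^2(\Omega)$ is an isomorphism.

**(A2)** Each point of $\overline{\Gamma}_1$ equals $F(0)$ for a $C^2$-diffeomorphism $F$, defined near $[-1,1]^d$, such that
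$$F((-1,1)^d)\cap\Omega=F(D),\qquad D=(0,1)^{d_0}\times(-1,1)^{d-d_0}.$$
Each open face $\{x_m=0\}$, $m\le d_0$, of $D$ is mapped either into $\Gamma_1$ or into $\Gamma_2$. In the first case $\partial_mF$ is normal to the image face.

Regularity in $H^2$ is also used in the convergence proof of [11]. Both assumptions hold for smooth domains when $\Gamma_1$ is a union of boundary components. They also hold for rectangles and boxes when $\Gamma_1$ consists of any collection of faces, with (A1) following by reflection. This includes the test problems of [11].

Fix finitely many charts $F_\nu$ such that the images of $(-\frac12,\frac12)^d$ cover $\overline\Gamma_1$. Choose $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]$. Set
$$\zeta_\nu=\Big(\prod_m\zeta(x_m)\Big)\circ F_\nu^{-1},\qquad \chi_\nu=\zeta_\nu\prod_{\nu'<\nu}(1-\zeta_{\nu'}).$$
Then $\chi_\nu\ge0$, and on $\Gamma_1$ we have $\sum_\nu\chi_\nu=1$ and $\partial_n\chi_\nu=0$. Hence multiplication by $\chi_\nu$ is bounded on $W$. Constants $C$ may depend on $\Omega$, $\Gamma_1$, $c$ and the charts, but never on the data.

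**Remark 2.1.** Convex polygons with $\Gamma_1=\partial\Omega$ are covered as well. For (A1) see [9]. At a corner of angle $\omega<\pi$, use the angular stretch $(r,\vartheta)\mapsto(r,2\omega\vartheta/\pi)$, suitably scaled, as a chart. It is bi-Lipschitz and preserves the Neumann conditions. Its second derivatives, and those of its inverse, are $O(1/r)$. Two independent directional derivatives of $p\in W$ vanish on one side each. The Poincaré inequality in $\vartheta$ therefore gives $\|r^{-1}\nabla p\|\le C\|D^2p\|$ for functions supported in the chart, and likewise in the quadrant. So the chart preserves the $H^2$-norm of these functions up to constants, which is all that we use.

**The merit function.** Write $U=L^2(\mu)$, where $\mu$ is surface measure on $\Gamma_1$, and $Y=L^2(\Omega)$. Let $z$ be $z_d$ minus the state for $u=0$. Then (1.1) reads

$$\min_{u\in U_{\rm ad}}\ \tfrac12\|Su-z\|^2+\tfrac\alpha2\|u-u_d\|^2, \tag{2.1}$$

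and $S^*=\tau A^{-1}$. For any $u\in U$ put $w(u)=z-Su$ and $q(u)=S^*w(u)$, the trace of the adjoint state. Define
$$\Pi(q)=\max\{a,\min\{b,u_d+q/\alpha\}\},\qquad G(q)=\int\max_{a\le v\le b}\big\{qv-\tfrac\alpha2(v-u_d)^2\big\}\,d\mu .$$
The integrand of $G$ is convex in $q$, and $\nabla G=\Pi$ has Lipschitz constant $1/\alpha$. The solution of (2.1) is characterized by $u^*=\Pi(q(u^*))$. We write $w^*=w(u^*)$ and $q^*=q(u^*)$. As in [14, 23], the merit function is the dual objective
$$\Phi(w)=\tfrac12\|w-z\|^2+G(S^*w),$$
and we measure the error by $E(u)=\Phi(w(u))-\Phi(w^*)$.

**Lemma 2.2.** *For every $u\in U$,*
$$\|S(u-u^*)\|^2+\alpha\|\Pi(q(u))-u^*\|^2\le2E(u)\le\|S(\Pi(q(u))-u)\|^2. \tag{2.2}$$
*Moreover, $2E(u)\le(1+\|S\|^2/\alpha)\|S(u-u^*)\|^2$.*

*Proof.* The gradient $\nabla\Phi(w)=w-z+S\Pi(S^*w)$ vanishes at $w^*$. With $q=q(u)$ this gives
$$E(u)=\tfrac12\|S(u-u^*)\|^2+\big[G(q)-G(q^*)-(u^*,q-q^*)\big].$$
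Since $G$ is convex with a $1/\alpha$-Lipschitz gradient, the bracket lies between $\frac\alpha2\|\Pi(q)-u^*\|^2$ and $\frac1{2\alpha}\|q-q^*\|^2$. Strong convexity of $\Phi$ gives $2E(u)\le\|\nabla\Phi(w(u))\|^2$, the upper bound in (2.2). □

**Splines.** Let $N$ be the quadratic B-spline with knots $0,1,2,3$. For $j\ge0$ and $k\in\mathbb Z^d$ put
$$h_j=2^{-j},\qquad N_{jk}(x)=\prod_mN(2^jx_m-k_m),\qquad Q_{jk}=\operatorname{supp}N_{jk}=h_j(k+[0,3]^d).$$
On each level the $N_{jk}$ form a nonnegative partition of unity. For an array $v$ on $\mathbb Z^d$, let $B_jv=\sum_kv_kN_{jk}$, let $\|v\|$ be its $\ell^2$-norm, and let $(\nabla_mv)_k=v_k-v_{k-\mathbf e_m}$. The refinement relation [21] is
$$B_{j-1}=B_jP,\qquad P_{kl}=\prod_m\tfrac14\tbinom{3}{k_m-2l_m}.$$
The rows of $P$ sum to one. We call $l$ a *parent* of $k$ if $P_{kl}>0$, that is, if $k-2l\in\{0,1,2,3\}^d$. In that case $Q_{jk}\subset Q_{j-1,l}$.

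In a given chart, let $\mathcal R$ be the set of those $m$ whose face is mapped into $\Gamma_1$, and put
$$\Sigma=\bigcup_{m\in\mathcal R}\{x_m=0\},\qquad Z=\{k:\ k_m\in\{-2,-1\}\text{ for some }m\in\mathcal R\}.$$
The splines with $k\notin Z$ vanish on $\Sigma$. All parents of an index in $Z$ belong to $Z$. A function is *even* if it is invariant under $x_m\mapsto-x_m$ for all $m\in\mathcal R$. An array is *even* if it is invariant under the corresponding maps $k_m\mapsto-3-k_m$. These reflections commute with $P$.

**Lemma 2.3.** (a) *Every even $p\in H^2(\mathbb R^d)$ has an expansion $p=\sum_{j\ge0}B_jf_j$ with even arrays $f_j$ and*
$$\sum_jh_j^{d-4}\|f_j\|^2\le C\|p\|_{H^2}^2.$$

(b) *On $\mathbb Z^{d'}$, for any $d'\ge1$, $r\ge0$ and $|\beta|\le2$, we have $\|\nabla^\beta P^rv\|\le4\cdot2^{r(d'/2-|\beta|)}\|v\|$.*

*Proof.* These standard facts are proved in Appendix A. □

## 3. The algorithm

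Let $\ell=L-1$ with $L$ from (1.2), so that $h_\ell^3<8\alpha$. In each chart consider all $0\le j\le\ell$ and $k\in Z$ such that $Q_{jk}$ lies in $(-1,1)^d$, and in $\{x_m>0\}$ for each face mapped into $\Gamma_2$. Sum $N_{jk}$ over the orbit of $k$ under the reflections in $\mathcal R$. Transport this sum from $D$ to $\Omega$ and extend it by zero.

This gives one function $\psi_i\in W$ per chart, level and orbit. Denote its level by $j(i)$, and set
$$\varphi_i=\tau\psi_i,\qquad \kappa_i=\gamma h_{j(i)}^{d-4},\qquad M=2+3^dL\cdot(\text{number of charts}).$$
The constant $\gamma$ does not depend on the data; see Theorem 4.5. At any point, at most $M-2$ of the $\varphi_i$ are nonzero.

**Algorithm MAS.** Choose $u^0\in U$. For $n=0,1,\dots$ do the following.

1. Put $q=q(u^n)$ and $u^n_{\rm ad}=\Pi(q)$. Stop if $u^n=u^n_{\rm ad}$.
2. For each $i$, solve the scalar equation
$$\frac{2\kappa_i}{M}\,t_i+\big(\Pi(q+t_i\varphi_i)-u^n,\varphi_i\big)=0. \tag{3.1}$$
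3. Put $\tilde q=q+M^{-1}\sum_it_i\varphi_i$ and $\bar\lambda=\tilde q+\alpha(u_d-\Pi(\tilde q))$. Compute $\bar u$ from
$$\alpha(\bar u-u_d)+\bar\lambda=q(\bar u). \tag{3.2}$$
4. Put $\mathcal A_a=\{\bar u+\bar\lambda/\alpha<a\}$ and $\mathcal A_b=\{\bar u+\bar\lambda/\alpha>b\}$, and let $\mathcal I$ be the rest of $\Gamma_1$. Solve $\alpha(\hat u-u_d)+\hat\lambda=q(\hat u)$ with $\hat u=a$ on $\mathcal A_a$, $\hat u=b$ on $\mathcal A_b$ and $\hat\lambda=0$ on $\mathcal I$.
5. If $\Phi(w(\hat u))\le\Phi(w(\bar u))$, put $u^{n+1}=\hat u$. Otherwise put $u^{n+1}=\bar u$.

The test in Step 1 is the optimality condition. The left side of (3.1) is continuous and increases with slope at least $2\kappa_i/M$, so $t_i$ is well defined. There are $O(h_\ell^{1-d})$ such equations. They are mutually independent and involve no differential equation. Equation (3.2) is an optimality system without bounds, and its operator $\alpha I+S^*S$ is the same in every iteration.

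Step 4 is one step of Algorithm AS of [11] with parameter $\sigma=\alpha$. On its own this step can cycle. Take the unit square with control on the bottom side, $c=g=z_d=u_d=0$, and $b=-a=\sin\pi x_1$. Then $S^*Sb=\|S\|^2b$, and for $\alpha<\|S\|^2$ the step alternates between $u=a$ and $u=b$.

## 4. Convergence analysis

We call a finite sum of functions *coherent* if at no point two of its terms have opposite signs. The analysis rests on two properties.

**(P1)** For all coefficients $(t_i)$ there is $\xi_t\in Y$ with $S^*\xi_t=\sum_it_i\varphi_i$ and $\|\xi_t\|^2\le\sum_i\kappa_it_i^2$.

**(P2)** For every $\xi\in Y$ there is a coherent sum $S^*\xi=\sum_is_i\varphi_i+\rho$ with
$$\sum_i\kappa_is_i^2+\alpha^{-1}\|\rho\|^2\le K\|\xi\|^2.$$

The first lemma holds for any problem of the form (2.1).

**Lemma 4.1.** *Assume (P1) and (P2), and let at most $M-1$ of the $\varphi_i$ be nonzero at any point. Then Steps 2 and 3 give*
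$$E(\bar u)\le(1-\omega)E(u^n),\qquad \omega=1/\max\{M,6K+4\}.$$

*Proof.* Put $w=w(u^n)$, $\theta=1/M$, $\eta=\omega M\le1$ and
$$R(v)=G(q+v)-G(q)-(u^n,v).$$
Since $w-z=-Su^n$,
$$\Phi(w+\xi)-\Phi(w)=R(S^*\xi)+\tfrac12\|\xi\|^2\qquad\text{for all }\xi\in Y. \tag{4.1}$$
By (3.1), $t_i$ minimizes $R(t\varphi_i)+\theta\kappa_it^2$ over $t\in\mathbb R$.

Let $\tilde w=w+\theta\xi_t$, so that $S^*\tilde w=\tilde q$. Consider the convex quadratic function
$$\Psi(v)=\tfrac12\|v-z\|^2+G(\tilde q)+(\Pi(\tilde q),S^*v-\tilde q)+\tfrac1{2\alpha}\|S^*v-\tilde q\|^2.$$
It satisfies $\Phi(v)\le\Psi(v)\le\Phi(v)+\frac1{2\alpha}\|S^*v-\tilde q\|^2$. Equation (3.2) says that $\bar u=\Pi(\tilde q)+(q(\bar u)-\tilde q)/\alpha$, so $w(\bar u)$ minimizes $\Psi$. Therefore
$$\Phi(w(\bar u))\le\Phi(\tilde w+\omega r)+\frac{\omega^2}{2\alpha}\|S^*r\|^2\qquad\text{for all }r\in Y. \tag{4.2}$$

Apply (P2) to $\xi=w^*-w$, put $e=S^*\xi$, and choose $r=\xi-\xi_s$. Then $S^*r=\rho$ and $\|r\|^2\le2\|\xi\|^2+2\sum_i\kappa_is_i^2$.

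The integrand of $R$ is convex and vanishes at zero. At most $M$ of the functions $t_i\varphi_i$ and $\eta\rho$ are nonzero at any point. Jensen's inequality, (4.1) and (P1) give
$$\Phi(\tilde w+\omega r)-\Phi(w)\le\theta\sum_i\big[R(t_i\varphi_i)+\theta\kappa_it_i^2\big]+\theta R(\eta\rho)+\omega^2\|r\|^2.$$
By minimality, we may replace each $t_i$ on the right by $\eta s_i$.

Coherence means that, pointwise, the terms $s_i\varphi_i$ and $\rho$ are nonnegative multiples of $e$ with factors summing to one. Convexity then yields
$$\sum_iR(\eta s_i\varphi_i)+R(\eta\rho)\le\eta R(e).$$
Together with (4.2), we obtain
$$E(\bar u)-E(u^n)\le\omega R(e)+\omega^2(3K+2)\|\xi\|^2.$$
By (4.1), $R(e)=-E(u^n)-\frac12\|\xi\|^2$. Since $\omega(3K+2)\le\frac12$, the claim follows. □

To verify (P2) we must control slopes at sign changes. A *crossing* of an array $v$ is a pair $(k,m)$ such that exactly one of $v_k$ and $v_{k-\mathbf e_m}$ is positive.

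**Lemma 4.2.** *Let $v=\sum_{r=0}^jP^rx_r$ with $x_r\in\ell^2(\mathbb Z^{d'})$. Then*
$$\Big(\sum_{\text{crossings }(k,m)}(\nabla_mv)_k^2\Big)^{1/2}\le C\sum_{r=0}^j2^{r(d'-3)/2}\|x_r\|.$$

*Proof.* For $x\in\ell^2(\mathbb Z)$ define the seminorm $V$ by
$$V(x)^2=\sup_{k_0<\dots<k_I}\ \sum_{i=1}^I(x_{k_i}-x_{k_{i-1}})^2.$$
For real $s,t$ we have $\frac12(s-t)^2\le\big|s|s|-t|t|\big|\le|s-t|(|s|+|t|)$. Hence
$$V(x)^2\le2\sum_k\big|x_k|x_k|-x_{k-1}|x_{k-1}|\big|\le4\|x\|\,\|\nabla x\|. \tag{4.3}$$

Restrict $\nabla_mv$ to a lattice line in direction $m$, and call the result $x$. At consecutive crossings $k<k'$ on this line, $x$ has opposite signs, so $|x_k|\le|x_k-x_{k'}|$. For the last crossing of any finite run, use instead that $x$ tends to zero at infinity. Thus the sum of $x_k^2$ over the crossings on the line is at most $V(x)^2$.

Let $\mathcal V(v)^2$ be the sum of these numbers $V(x)^2$ over all directions and lines. Then $\mathcal V$ is a seminorm that dominates the left side of the assertion. By (4.3), the Cauchy–Schwarz inequality and Lemma 2.3(b),
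$$\mathcal V(P^rx_r)^2\le4\sum_m\|\nabla_mP^rx_r\|\,\|\nabla_m^2P^rx_r\|\le C\,2^{r(d'-3)}\|x_r\|^2.$$
The triangle inequality for $\mathcal V$ completes the proof. □

We now construct the splitting.

**Lemma 4.3.** *Let $d\in\{2,3\}$ and $\ell\ge0$, and let $p\in H^2(\mathbb R^d)$ be even with compact support. There are even arrays $s_0,\dots,s_\ell$ such that, with $\rho=p-\sum_{j\le\ell}B_js_j$, the following hold.*

(i) *If $s_{jk}\ne0$, then $s_{jk}\,p>0$ on $Q_{jk}$. Moreover, $\rho\,p\ge0$ everywhere.*

(ii) *We have*
$$\sum_{j=0}^\ell h_j^{d-4}\sum_{k\in Z}s_{jk}^2+h_\ell^{d-4}\sum_{k\in Z}\max_{Q_{\ell k}\cap\Sigma}\rho^2\le C(\ell+1)^2\|p\|_{H^2}^2.$$

*Proof.* We may assume $\|p\|_{H^2}=1$. Every construction below commutes with the reflections, so all arrays are even.

*Step 1: nested enclosures.* Take $f_j$ from Lemma 2.3(a) and put $\delta_j=h_j^{(d-4)/2}\|f_j\|$, so that $\sum_j\delta_j^2\le C$. Define
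$$v_j=\sum_{r\le j}P^{j-r}f_r,\qquad \varepsilon_{jk}=\sum_{r>j}\max\{|f_{rl}|:\ Q_{rl}\subset Q_{jk}\},\qquad v_j^\pm=v_j\pm\varepsilon_j.$$
Each $Q_{rl}$ lies in at most $3^d$ of the cubes $Q_{jk}$. Since $d<4$,
$$h_j^{(d-4)/2}\|\varepsilon_j\|\le C\sum_{r>j}2^{-(r-j)(4-d)/2}\delta_r\le C. \tag{4.4}$$
Also $\sum_j\|f_j\|<\infty$. Hence $B_jv_j^\pm\to p$ uniformly.

If $l$ is a parent of $k$, then $\varepsilon_{j-1,l}\ge|f_{jk}|+\varepsilon_{jk}$. As $v_j=Pv_{j-1}+f_j$, this gives
$$Pv_{j-1}^-\le v_j^-\le v_j^+\le Pv_{j-1}^+. \tag{4.5}$$
So $B_jv_j^-$ increases and $B_jv_j^+$ decreases with $j$, and
$$B_jv_j^-\le p\le B_jv_j^+. \tag{4.6}$$

*Step 2: the coefficients and their signs.* Call $(j,k)$ *positive* if $v^-_{jk'}>0$ whenever $|k'-k|_\infty\le2$. Call it *negative* if $v^+_{jk'}<0$ for all these $k'$, and *undecided* otherwise. In the three cases put $\hat v_{jk}=v^-_{jk}$, $\hat v_{jk}=v^+_{jk}$ and $\hat v_{jk}=0$, respectively. Define
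$$s_0=\hat v_0,\qquad s_j=\hat v_j-P\hat v_{j-1}.$$
Then $\rho=p-B_\ell\hat v_\ell$.

Only splines with $|k'-k|_\infty\le2$ are nonzero on $Q_{jk}$. By (4.6), $p>0$ on $Q_{jk}$ if $(j,k)$ is positive, and $p<0$ there if it is negative.

Suppose that $k$ has a parent $l$ with $(j-1,l)$ positive. If $|k'-k|_\infty\le2$ and $l'$ is a parent of $k'$, then $2|l'-l|_\infty\le5$. Thus $|l'-l|_\infty\le2$ and $v^-_{j-1,l'}>0$. By (4.5), $(j,k)$ is positive. Taking $k'=k$, we also see that every parent $l'$ of $k$ satisfies $0\le\hat v_{j-1,l'}\le v^-_{j-1,l'}$. Therefore
$$s_{jk}\ge v^-_{jk}-(Pv^-_{j-1})_k\ge0.$$
The case of a negative parent is symmetric. If $j=0$ or all parents are undecided, then $s_{jk}=\hat v_{jk}$. This proves the first assertion of (i).

Next fix a point $x$. Suppose $N_{\ell k}(x)>0$ for some positive $(\ell,k)$. Then $0\le\hat v_{\ell k'}\le v^-_{\ell k'}$ for all $k'$ with $N_{\ell k'}(x)>0$, and (4.6) gives $0\le B_\ell\hat v_\ell(x)\le p(x)$. The negative case is symmetric. In the remaining case $\rho(x)=p(x)$. This proves (i).

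*Step 3: the undecided indices.* We claim that
$$h_j^{d-4}\sum_{k\in Z}(\hat v_{jk}-v_{jk})^2\le C(j+1). \tag{4.7}$$
For positive and negative indices the summand is $\varepsilon_{jk}^2$, and (4.4) applies. By evenness, it remains to fix $m\in\mathcal R$ and to sum $v_{jk}^2$ over the undecided indices in the slice $\{k_m=-1\}$.

Let $k$ be such an index, and write $v=v_j$. Let $\eta_k$ be the maximum of $\varepsilon_{jk'}$ and $|(\nabla^\beta v)_{k'}|$ over $|k'-k|_\infty\le5$ and $|\beta|=2$. For these $k'$, summing differences along a lattice path gives
$$|(\nabla v)_{k'}-(\nabla v)_k|+|v_{k'}-v_k-(k'-k)\cdot(\nabla v)_k|\le C\eta_k. \tag{4.8}$$
Evenness gives $(\nabla_mv)_k=0$, so $(\nabla v)_k$ has at most two nonzero components. Let $\Lambda$ be their largest modulus, attained in a direction $m'\ne m$.

Since $(j,k)$ is undecided, there are $k',k''$ within distance 2 of $k$ with $v_{k'}\le\eta_k$ and $v_{k''}\ge-\eta_k$. By (4.8),
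$$|v_k|\le4\Lambda+C\eta_k.$$
Fix a large constant $C_1$. If $\Lambda\le C_1\eta_k$, then $|v_k|\le C\eta_k$. Otherwise (4.8) shows that $v$ has opposite signs at $k\pm5\mathbf e_{m'}$. Between these two indices lies a crossing $(k',m')$ within the slice. It satisfies $|(\nabla_{m'}v)_{k'}|\ge\Lambda/2$, so $|v_k|\le C|(\nabla_{m'}v)_{k'}|$.

Each crossing is used by a bounded number of indices $k$. Let $Tv$ be the restriction of $v$ to the slice. The sum to be estimated is then at most
$$C\Big(\|\varepsilon_j\|^2+\sum_{|\beta|=2}\|\nabla^\beta v_j\|^2+\sum_{\text{crossings }(k',m')\text{ of }Tv_j}(\nabla_{m'}Tv_j)_{k'}^2\Big). \tag{4.9}$$

The parents of an index with $k_m=-1$ have $l_m\in\{-2,-1\}$, and an even array takes equal values on these two slices. Hence $Tv_j=\sum_{r\le j}P^{j-r}Tf_r$, with $P$ now acting on $\mathbb Z^{d-1}$. Apply Lemma 2.3(b) with $d'=d$ to the second term of (4.9), and Lemma 4.2 with $d'=d-1$ to the third. Both terms are bounded by
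$$C\Big(\sum_{r\le j}2^{(j-r)(d-4)/2}\|f_r\|\Big)^2=Ch_j^{4-d}\Big(\sum_{r\le j}\delta_r\Big)^2\le C(j+1)h_j^{4-d}.$$
Together with (4.4), this proves (4.7).

*Step 4: conclusion.* We have
$$s_j=f_j+(\hat v_j-v_j)-P(\hat v_{j-1}-v_{j-1}),$$
where the last term is absent for $j=0$. By (4.6),
$$|\rho|\le B_\ell(\varepsilon_\ell+|\hat v_\ell-v_\ell|).$$
Parents of indices in $Z$ lie in $Z$, and only indices in $Z$ contribute on $\Sigma$. Summing (4.7) over $j\le\ell$ and using (4.4) gives (ii). □

The next lemma transfers the splitting to $\Gamma_1$. We allow a general measure in view of §5.

**Lemma 4.4.** *Let the $\psi_i$ be constructed as in §3, with any finest level $\ell\ge0$.*

(a) *For all $(t_i)$ we have $\|\sum_it_i\psi_i\|_{H^2}^2\le C\sum_ih_{j(i)}^{d-4}t_i^2$.*

(b) *Let $\mu$ be a measure on $\Gamma_1$ that gives mass at most $Ch_\ell^{d-1}$ to every ball of radius $h_\ell$. For each $p\in W$ there is a coherent sum $\tau p=\sum_is_i\varphi_i+\rho$ with*
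$$\sum_ih_{j(i)}^{d-4}s_i^2+h_\ell^{-3}\int\rho^2\,d\mu\le C(\ell+1)^2\|p\|_{H^2}^2.$$

*Proof.* (a) By the triangle inequality it suffices to treat one chart and arrays $t_j$ supported in $\{k_m\in\{-2,-1\}\}$ for one $m$. Put $\delta_j=h_j^{(d-4)/2}\|t_j\|$. The function $B_jt_j$ vanishes for $|x_m|\ge2h_j$. On almost every hyperplane $x_m=\text{const}$, its derivatives of order at most two have $L^2$-norm at most $Ch_j^{-1/2}\delta_j$. Hence
$$\Big\|\sum_jB_jt_j\Big\|_{H^2}^2\le C\sum_{j,r}\frac{\min\{h_j,h_r\}}{\sqrt{h_jh_r}}\,\delta_j\delta_r=C\sum_{j,r}2^{-|j-r|/2}\delta_j\delta_r\le C\sum_j\delta_j^2.$$

(b) Extend $(\chi_\nu p)\circ F_\nu$ evenly across the faces belonging to $\Gamma_1$, oddly across those belonging to $\Gamma_2$, and then by zero. Because of the boundary conditions, the result $p_\nu$ lies in $H^2(\mathbb R^d)$, and $\|p_\nu\|_{H^2}\le C\|p\|_{H^2}$. Apply Lemma 4.3 to $p_\nu$.

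If $s_{jk}\neq0$, then $p_\nu$ has no zero in $Q_{jk}$. So $Q_{jk}$ lies in $(-1,1)^d$ and misses the planes of odd reflection. The terms that do not vanish on $F_\nu^{-1}(\Gamma_1)$ therefore combine, orbit by orbit, into multiples of the $\varphi_i$.

Now sum over $\nu$. Since $\chi_\nu\ge0$, every term and every remainder is at each point zero or of the same sign as $p$. Finally, the image of $Q_{\ell k}$ has mass at most $Ch_\ell^{d-1}$, so the estimate follows from Lemma 4.3(ii). □

We can now prove the main result. Let $y^n$ be the state belonging to $u^n$, and put $D_0=\|S(u^0_{\rm ad}-u^0)\|$.

**Theorem 4.5.** *Let $d\in\{2,3\}$, and assume (A1) and (A2), or the setting of Remark 2.1. There is $\gamma_0$, depending only on $\Omega,\Gamma_1,c$ and the charts, with the following property. For each $\gamma\ge\gamma_0$ there is $C_0$ such that, for all data and all $u^0\in L^2(\Gamma_1)$, Algorithm MAS satisfies*
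$$E(u^{n+1})\le\Big(1-\frac1{C_0L^2}\Big)E(u^n), \tag{4.10}$$
$$\|y^n-y^*\|^2+\alpha\|u^n_{\rm ad}-u^*\|^2\le\Big(1-\frac1{C_0L^2}\Big)^nD_0^2. \tag{4.11}$$
*Both estimates remain true if Steps 4 and 5 are replaced by $u^{n+1}=\bar u$ in some or all iterations.*

*Proof.* Take $\xi_t=A\sum_it_i\psi_i$. By Lemma 4.4(a), (P1) holds once $\gamma$ exceeds a constant $\gamma_0$.

For (P2), apply Lemma 4.4(b) to $p=A^{-1}\xi$. By (A1) and $\alpha^{-1}<8h_\ell^{-3}$, we obtain $K\le C(1+\gamma)L^2$.

Since $M\le CL$ and $E(u^{n+1})\le E(\bar u)$, Lemma 4.1 gives (4.10). Then (2.2) gives (4.11). □

For $u^0\in U_{\rm ad}$ we have $D_0\le\|S\|\,\|b-a\|$, which yields (1.2). If one prefers not to estimate $\gamma_0$, one may take $\kappa_i=M\|A\psi_i\|^2$. Then (P1) follows from the Cauchy–Schwarz inequality, and the same proof gives the theorem with $L^3$ in place of $L^2$.

The theorem also applies to the problem without control cost. No assumption on the switching set is needed.

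**Corollary 4.6.** *Under the assumptions of Theorem 4.5, let $J_0(u)=\frac12\|Su-z\|^2$ and $0<\epsilon\le\frac12$. Run Algorithm MAS with $\alpha=\epsilon$ from $u^0\in U_{\rm ad}$. After $O(\log^3(1/\epsilon))$ iterations,*
$$J_0(u^n_{\rm ad})-\min_{U_{\rm ad}}J_0=O(\epsilon).$$
*The implied constants may depend on $\|z\|,\|a\|,\|b\|$ and $\|u_d\|$, but not on $\epsilon$.*

*Proof.* Optimality of $u^*$ gives $J_0(u^*)\le\min J_0+\frac\epsilon2\sup_{U_{\rm ad}}\|u-u_d\|^2$. By (4.11), $\|u^n_{\rm ad}-u^*\|\le\epsilon$ after $O(L^2\log(1/\epsilon))$ iterations. Finally, $J_0$ is Lipschitz continuous on $U_{\rm ad}$. □

It remains to describe what the active set step contributes. Put $v^*=u_d+q^*/\alpha$ and
$$\mathcal T(\delta)=\{0<|v^*-a|\le\delta\}\cup\{0<|v^*-b|\le\delta\}.$$
Then $\mu(\mathcal T(\delta))\to0$ as $\delta\to0$, whether or not strict complementarity holds. The following is the semismoothness argument of [12] in our setting.

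**Lemma 4.7.** *Let $\delta=\|q(\bar u)-q^*\|_\infty/\alpha$. Then*
$$\|S(\hat u-u^*)\|\le\|S\|\,\delta\,\mu(\mathcal T(\delta))^{1/2}.$$
*If $\mu(\mathcal T(\delta))=0$, then $\hat u=u^*$.*

*Proof.* Let $\bar q=q(\bar u)$, and let $\chi$ be the characteristic function of $\mathcal I$. By (3.2), $\bar u+\bar\lambda/\alpha=u_d+\bar q/\alpha$. So Step 4 gives $\hat u=\Pi(\bar q)+\chi(q(\hat u)-\bar q)/\alpha$, and hence
$$(I+\alpha^{-1}\chi S^*S)(\hat u-u^*)=f:=\Pi(\bar q)-\Pi(q^*)-\chi(\bar q-q^*)/\alpha. \tag{4.12}$$
We have $|f|\le\delta$. Outside $\mathcal T(\delta)$ we have $v^*\le a$ on $\mathcal A_a$, $v^*\ge b$ on $\mathcal A_b$ and $a\le v^*\le b$ on $\mathcal I$. Thus $f=0$ there.

Apply $S$ to (4.12). Since $S\chi S^*$ is positive semidefinite, $\|S(\hat u-u^*)\|\le\|Sf\|$. This proves the estimate. If $f=0$, then $S(\hat u-u^*)=0$, and (4.12) gives $\hat u=u^*$. □

**Corollary 4.8.** *Under the assumptions of Theorem 4.5, and with Steps 4 and 5 included, the algorithm either stops at $u^*$ or satisfies $E(u^{n+1})=o(E(u^n))$.*

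*Proof.* Since $H^2(\Omega)\subset C(\overline\Omega)$, Lemma 2.2 gives $\delta^2\le C\alpha^{-2}E(u^n)$, which tends to zero. Lemmas 2.2 and 4.7 then give
$$E(u^{n+1})\le E(\hat u)\le C_\alpha\,\mu(\mathcal T(\delta))\,E(u^n)$$
with a constant $C_\alpha$ that depends on $\alpha$. □

## 5. The finite-dimensional algorithm

Let $\Omega$ be a polygon or polyhedron as in Theorem 4.5, with $\Gamma_2$ a union of closed faces. Let $V_h$ be the space of continuous piecewise linear functions that vanish on $\Gamma_2$, on a quasi-uniform simplicial mesh of size $h\le1$. The mesh need not be related to the spline grids. Constants may now depend on its quasi-uniformity, but not on $h$.

Put $\mathfrak a(p,v)=\int_\Omega(\nabla p\cdot\nabla v+cpv)\,dx$, and define $A_h$ on $V_h$ by $(A_hp,v)=\mathfrak a(p,v)$. Let $I_h$ denote nodal interpolation, $\mathcal N$ the set of nodes in $\Gamma_1$, and $\phi_x$ the nodal basis function at $x$.

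Controls are nodal vectors with the lumped inner product. That is, $U=L^2(\mu)$, where $\mu$ assigns the mass $\int_{\Gamma_1}\phi_x\,ds\simeq h^{d-1}$ to each $x\in\mathcal N$. Take $Y=V_h$ with the $L^2(\Omega)$ inner product, and define $S$ by
$$\mathfrak a(Su,v)=\int uv\,d\mu\qquad\text{for all }v\in V_h.$$
The discrete problem has the form (2.1), with $S^*\xi=(A_h^{-1}\xi)|_{\mathcal N}$. Lemmas 2.2, 4.1 and 4.7 apply to it unchanged.

**Algorithm MAS_finite** is Algorithm MAS for this problem, with two changes. The number of levels is
$$L_h=\ell+1=1+\big\lfloor\log_2^+\min\{\alpha^{-1/3},h^{-1}\}\big\rfloor .$$
The $\varphi_i$ are restricted to $\mathcal N$ and supplemented by the unit vectors $\phi_x|_{\mathcal N}$, $x\in\mathcal N$, with weights $\gamma h^{d-4}$.

Each equation (3.1) is now piecewise linear, with at most two breakpoints per node in the support of $\varphi_i$. Sorting the breakpoints solves all of Step 2 exactly in $O(L_h|\mathcal N|\log|\mathcal N|)$ operations.

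**Lemma 5.1.** (a) *For $p\in W$ we have $\|A_hI_hp\|\le C\|p\|_{H^2}$.*

(b) *For $p_h\in V_h$ there is $p\in W$ with $p=p_h$ on $\mathcal N$ and $\|p\|_{H^2}\le C\|A_hp_h\|$.*

*Proof.* We use the standard interpolation, inverse and duality estimates [5].

(a) For $v\in V_h$,
$$\mathfrak a(I_hp,v)=\mathfrak a(I_hp-p,v)+(Ap,v)\le C\|p\|_{H^2}(h\|v\|_{H^1}+\|v\|)\le C\|p\|_{H^2}\|v\|.$$

(b) The function $p_h$ is the Galerkin approximation of $p^0=A^{-1}A_hp_h$. By (A1), $\|p_h-I_hp^0\|\le Ch^2\|A_hp_h\|$. Therefore
$$h^{d-4}\sum_{x\in\mathcal N}(p_h-p^0)(x)^2\le C\|A_hp_h\|^2.$$
At each $x\in\mathcal N$ place a smooth radial bump $\beta_x$ with $\beta_x(x)=1$, whose radius is a small fixed multiple of $h$. The supports are disjoint, and each meets only faces that contain its center. A radial function has zero normal derivative on such faces. So $\beta_x\in W$ and $\|\beta_x\|_{H^2}^2\le Ch^{d-4}$. The function $p=p^0+\sum_x(p_h-p^0)(x)\beta_x$ has the required properties. □

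Let $\delta_h$ be the smallest nonzero number among the nodal values of $|v^*-a|$ and $|v^*-b|$, with $\delta_h=\infty$ if there is none.

**Theorem 5.2.** *In the setting of this section there is $\gamma_0$ such that, for each $\gamma\ge\gamma_0$, Algorithm MAS_finite satisfies (4.10) and (4.11) with $L_h$ in place of $L$. The constants $\gamma_0$ and $C_0$ are independent of $h$, the data and $u^0$.*

*With Steps 4 and 5 included, the algorithm stops at the exact discrete solution after at most*
$$C\,C_0L_h^2\log\Big(2+\frac{D_0}{\alpha\delta_h}\Big)$$
*iterations. Strict complementarity is not required.*

*Proof.* For (P1), take
$$\xi_t=A_h\Big(I_h\sum_it_i\psi_i+\sum_xt_x\phi_x\Big).$$
Lemmas 4.4(a) and 5.1(a) bound the first part. The inverse estimate gives $\|A_h\sum_xt_x\phi_x\|^2\le Ch^{d-4}\sum_xt_x^2$.

For (P2), apply Lemma 5.1(b) to $p_h=A_h^{-1}\xi$, and then Lemma 4.4(b) to the resulting $p$. The condition on $\mu$ holds because $h\le h_\ell$. There are two cases.

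(i) If $h\le\alpha^{1/3}$, then $h_\ell^3<8\alpha$, and $K\le C(1+\gamma)L_h^2$ as before.

(ii) If $h>\alpha^{1/3}$, then $h_\ell<2h$. Expand $\rho$ in the unit vectors, which leaves no remainder and keeps the sum coherent. The additional cost is
$$\gamma h^{d-4}\sum_x\rho(x)^2\le C\gamma h_\ell^{-3}\int\rho^2\,d\mu,$$
so the same bound on $K$ holds.

At most $M-1$ of the functions are nonzero at any node. Lemmas 4.1 and 2.2 now give (4.10) and (4.11).

Lemma 5.1(b) also shows that $\|S^*\xi\|_\infty\le C\|\xi\|$. In iteration $n$, the number $\delta$ of Lemma 4.7 is therefore at most
$$C\alpha^{-1}D_0\big(1-1/(C_0L_h^2)\big)^{n/2}.$$
Once this is below $\delta_h$, the set $\mathcal T(\delta)$ is empty and $\hat u=u^*$. Step 5 accepts $\hat u$, and the algorithm stops. □

Since $L_h\le L$, the linear rate is mesh independent. Since $L_h\le1+\log_2(1/h)$, it is also uniform in $\alpha>0$ on a fixed mesh.

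## 6. Conclusion

Under (A1) and (A2), one multilevel correction of the multiplier per iteration removes the restriction on $\alpha$ in [11]. It gives a global bound of $O(\log^2(1/\alpha))$ iterations per digit as $\alpha\to0$, and it retains superlinear convergence and finite termination.

The result has three limitations. It does not cover singular adjoint states, such as those caused by reentrant corners or by $\Gamma_1$ meeting $\Gamma_2$ on a smooth part of the boundary. The proof does not give a polylogarithmic bound for distributed control, because Lemma 4.2 would then be needed with $d'=d$, which costs a factor $2^\ell$. Finally, we have not estimated $C_0$ or tested the algorithm numerically.

## Appendix A

*Proof of Lemma 2.3.* (a) Let $\mathcal Q_j$ be the $L^2$-projection onto the splines of level $j$. It commutes with the reflections. We use the standard estimates [21]
$$\|B_jv\|_{L^2}^2\simeq h_j^d\|v\|^2,\qquad \|p-\mathcal Q_jp\|_{L^2}\le Ch_j^3|p|_{H^3}.$$
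Splitting $p$ at frequency $1/h_j$ gives
$$\|p-\mathcal Q_jp\|_{L^2}^2\le C\int\min\{1,h_j|\xi|\}^6\,|\hat p(\xi)|^2\,d\xi.$$
Moreover, $\sum_jh_j^{-4}\min\{1,h_j|\xi|\}^6\le C|\xi|^4$. The claim follows with $B_0f_0=\mathcal Q_0p$ and $B_jf_j=(\mathcal Q_j-\mathcal Q_{j-1})p$.

(b) In one dimension, for $i=1,2,3$, let $P_{(i)}$ be the matrix with entries $2^{1-i}\binom{i}{k-2l}$. Thus $P=P_{(3)}$. The rows of $P_{(i)}$ sum to one and its columns to two, so $\|P_{(i)}\|\le\sqrt2$. The identity $(1-\zeta)(1+\zeta)^i=(1+\zeta)^{i-1}(1-\zeta^2)$ gives
$$\nabla P_{(i)}=\tfrac12P_{(i-1)}\nabla\qquad\text{for }i=2,3.$$
Iterate this relation, take tensor products, and use $\|\nabla^\beta v\|\le4\|v\|$. □
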